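\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\var}{{\rm var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}

\title{Optimal error bounds for the normal approximation to the number of alleles in genealogies with independent parent choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ be the number of alleles in a fixed sample from a population in which each individual, independently of the others, either carries a new allele or inherits the allele of an older individual. The probabilities of these choices are arbitrary. Special cases and limits include the length of a Ewens partition, the number of alleles under deterministic population structure and demography, the number of occupied urns, and the number of surviving coalescing random walks. We prove that, if $K$ has variance $\sigma^2>0$, then the Kolmogorov error of the normal approximation is of exact order $1/(1+\sigma)$, with absolute constants. We also bound the modulus of the $j$th cumulant, $j\ge3$, by $j!\,C^{j-2}\sigma^2$. In general $K$ is not a sum of independent Bernoulli variables. The proof combines a Lee--Yang theorem for $K$ with a reduction of the sample to $O(\sigma^2)$ lineages at a small cost in entropy.
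\end{abstract}

\section{Introduction}\label{sec1}

Consider individuals $1,\ldots,N$, listed from the oldest to the youngest, and independent random variables $\pi(1),\ldots,\pi(N)$ with
\begin{equation}\label{model}
\PP(\pi(v)=w)=p_{vw}\qquad(w=0,1,\ldots,v-1).
\end{equation}
If $\pi(v)=0$, then $v$ founds a new allele. Otherwise $v$ inherits the allele of its parent $\pi(v)$. Fix a sample $A\subset\{1,\ldots,N\}$, and let $K$ be the number of distinct alleles in $A$. Write $\mu=\E[K]$ and $\sigma^2=\var(K)$. When $\sigma>0$, let $F$ be the distribution function of $(K-\mu)/\sigma$. We study
\[\|F-\Phi\|_\infty=\sup_{x\in\mathbb R}|F(x)-\Phi(x)|,\]
where $\Phi$ is the standard normal distribution function.

The choice $p_{v0}=\theta/(\theta+v-1)$, $p_{vw}=1/(\theta+v-1)$ for $w\ge1$, and $A=\{1,\ldots,N\}$ is the urn of Hoppe (1984). In this case $K$ is the length of a Ewens partition (Ewens, 1972), whose asymptotic normality for fixed $\theta$ was proved by Watterson (1974). Tsukuda (2019) allowed $\theta$ to grow with $N$. He found that the error has order $1/\sigma$ in three asymptotic regimes, leaving aside one limiting value $c^\star$ of $N/\theta$. His proof uses the fact that the length of a Ewens partition is a sum of independent Bernoulli variables.

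The Ewens formula describes a well-mixed population of constant size. Without these assumptions the Bernoulli representation can fail, and there is usually no formula for the law of $K$ or even for $\sigma$. Several special cases have been treated by separate methods. For occupied urns, Englund (1981) obtained the order $1/\sigma$ when the urns are equiprobable, and Hwang and Janson (2008) proved an optimal local limit theorem for identically distributed balls. Liggett and Vandenberg-Rodes (2010) found a Bernoulli representation for the number of ancestors in Kingman's coalescent, and reported that the underlying stability property fails with several sites. For coalescing Brownian motions started from an interval of length $L$, Glinyanaya and Fomichov (2017) used spatial mixing to obtain the bound $O(L^{-1/2}\log^2L)$.

This paper shows that the order $1/\sigma$ holds throughout \eqref{model}, with constants that depend on nothing. We first prove that $\E[s^K]$ has no zeros with $\re s>1/2$. By Theorem 1.2 of Michelen and Sahasrabudhe (2019), this already gives the bound $O(\log|A|/\sigma)$. They also show that the logarithm cannot be removed if one knows only that a neighborhood of $s=1$ is free of zeros. Since $|A|$ and $\mu$ can be arbitrarily large in terms of $\sigma$, removing it is the main task, and for this we use the genealogy itself.

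\subsection{Assumptions and examples}\label{ss11}

We call a finite random variable a \emph{coalescing count} if its law is that of $K$ in a model \eqref{model}, or is a weak limit of such laws. The only structural assumption is the independence of the choices $\pi(v)$. The following are examples.
\begin{itemize}
\item The number of alleles in a neutral Wright--Fisher model with any deterministic deme sizes, migration probabilities and mutation probabilities, all of which may vary in time. The same holds for its limits, such as the structured coalescent and Kingman's coalescent with variable population size.
\item The number of occupied urns when the balls are independent, each with its own distribution. More generally, one may take the size of the image of a composition of random maps all of whose values are independent.
\item The number of particles at a given time for finitely many coalescing copies of a nonexplosive Markov chain on a countable set. Here the individuals are space--time points. If the particles are killed at given rates, the number of killings plus the number of permanent survivors is also a coalescing count. This includes the number of species in a finite sample from a stationary voter model with mutation.
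\end{itemize}
Infinite or continuous-time models are obtained by truncating space and time and discretizing time.

Throughout, $C$ and $c$ are positive absolute constants whose values may change. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

\begin{rem}
Let individuals $2,3,4$ form the sample, and let each of them choose $0$ or $1$ with probability $1/2$. Then $\E[s^K]=s(1+3s+4s^2)/8$ has nonreal zeros. Hence $K$ is not a sum of independent Bernoulli variables.
\end{rem}

\section{Main results}\label{sec2}

We state the two theorems and their corollaries here, and prove them in Section \ref{sec4}.

\subsection{Zeros of the generating function}\label{ss21}

\begin{thm}\label{thm1}
In every model \eqref{model}, $\E[s^K]\ne0$ whenever $\re s>1/2$.
\end{thm}

\begin{rem}\label{rembern}
Theorem \ref{thm1} is a complex substitute for the Bernoulli representation. It gives $\E[s^K]=\prod_j(1-p_j+p_js)$ with complex $p_j$ satisfying $|p_j|^2\le2\re p_j$. In particular, $\mu=\sum_jp_j$ and $\sigma^2=\mu-\sum_jp_j^2\le3\mu$.
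\end{rem}

\begin{rem}
The proof is an induction in the style of Lee and Yang (1952). A related fact is that reducing exponents modulo two preserves the half-plane property of a polynomial (Choe, Oxley, Sokal and Wagner, 2004). The two statements are linked by the thinning relation between coalescing and annihilating walks (Arratia, 1981).
\end{rem}

\subsection{Upper and lower error bounds}\label{ss22}

The next theorem is the main result. Let $\kappa_j$ denote the $j$th cumulant of $K$.

\begin{thm}\label{thm2}
There is an absolute constant $C$ such that every coalescing count with $\sigma>0$ satisfies
\begin{equation}\label{cum}
|\kappa_j|\le j!\,C^{j-2}\sigma^2\qquad(j\ge3)
\end{equation}
and
\begin{equation}\label{BE}
\frac1{2\sqrt{1+12\sigma^2}}\le\|F-\Phi\|_\infty\le\frac C\sigma .
\end{equation}
In particular, $\|F-\Phi\|_\infty\asymp1/(1+\sigma)$.
\end{thm}

The cumulant bound also controls the tails.

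\begin{cor}\label{cor1}
Every coalescing count with $\sigma>0$ satisfies
\[\PP(|K-\mu|\ge r)\le2\exp\{-c\min(r^2/\sigma^2,r)\}\qquad(r\ge0).\]
If $\sigma\ge C$ and $0\le x\le c\sigma$, then, for either sign,
\[\left|\log\frac{\PP(\pm(K-\mu)\ge x\sigma)}{1-\Phi(x)}\right|\le C\,\frac{1+x^3}{\sigma}.\]
\end{cor}

\begin{rem}
For the Ewens partition, \eqref{BE} recovers the decay rates of Tsukuda (2019) and includes the case $N/\theta\to c^\star$. That case needs only the lower bound, which is a standard lattice argument. The substance of Theorem \ref{thm2} lies in the upper bounds.
\end{rem}

\subsection{The decay rate in a spatial model}\label{ss23}

Theorem \ref{thm2} reduces the evaluation of the error to that of the order of the variance. As an illustration, consider the stationary nearest-neighbor voter model on $\mathbb Z^d$ with mutation rate $\alpha$. Its lineages are rate-one coalescing simple random walks, on which mutations fall as a Poisson process of rate $\alpha$. Bramson, Cox and Durrett (1996) studied the first-order behavior of its species--area curve for $d=2$. The next corollary applies down to the correlation length $\alpha^{-1/2}$.

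\begin{cor}\label{cor2}
Let $K$ be the number of species in a cube with $L^d$ sites. There is $\alpha_0(d)>0$ such that, for $0<\alpha\le\alpha_0(d)$ and $L\ge\alpha^{-1/2}$,
\[\|F-\Phi\|_\infty\asymp
\begin{cases}
(L\sqrt\alpha)^{-1/2}&(d=1),\\
\{L^2\alpha\log^2(1/\alpha)\}^{-1/2}&(d=2),\\
\{L^d\alpha\log(1/\alpha)\}^{-1/2}&(d\ge3),
\end{cases}\]
where the implied constants depend only on $d$.
\end{cor}

\section{Some preliminary results}\label{sec3}

\subsection{A representation of $K$ by fair coins}

A model is \emph{binary} if each individual either is a \emph{root}, which surely founds an allele, or uses a fair coin to choose its parent from two older candidates. The two candidates may coincide. The \emph{size} $n$ of a binary model is the number of non-roots in $A$. Note that $K$ takes its values in an interval of length $n$.

Every coalescing count is a weak limit of counts from binary models. Indeed, approximate the $p_{vw}$ by dyadic rationals. Then realize the choice of each $v$ by a binary decision tree of auxiliary unsampled individuals, with a separate root for the outcome $\pi(v)=0$.

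For the rest of this section, fix a binary model and $t\in[-1/2,1/2]$. Put $s=e^t$, and define
\[d\PP_t=\frac{s^K}{\E[s^K]}\,d\PP,\qquad V=\var_t(K),\]
where the subscript $t$ refers to $\PP_t$. All constants are uniform in $t$.

Let $T$ be the forest formed by the ancestral lines of the sample, so that $K$ is the number of roots in $T$. A vertex of $T$ is \emph{plain} if it is not in $A$ and has exactly one child in $T$. A \emph{node} is a vertex of $T$ that is neither plain nor a root. The set $\cN$ of nodes has at most $2n$ elements, because there are at most $n$ vertices with two or more children.

For a non-root $v$, let $T^v$ be the forest traced by the sample when lines are stopped on reaching $v$. Let $\cG_v$ be the $\sigma$-field generated by the coins consulted in tracing $T^v$. The coin of $v$ is not among them. The events $\{v\in T\}$ and $\{v\in\cN\}$ belong to $\cG_v$. If $v\in T$, then
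\[\beta_v=T\setminus T^v\]
is the maximal string of consecutive plain ancestors that starts at the parent of $v$. It may be empty. The sets $\beta_u$, $u\in\cN$, are disjoint. The \emph{segment} $S_u$ of a node $u$ consists of the non-roots in $\{u\}\cup\beta_u$. The segments partition the non-roots of $T$.

A \emph{free walk} from $v$ is an ancestral line of $v$ generated by new fair coins. Its starting point is ignored when we say that it meets a set. For a non-root $v\in T$, put
\[\xi_v=\mathbb I\{\beta_v\text{ contains a root}\},\qquad q_v=\PP(\xi_v=1\mid\cG_v),\qquad x_v=q_v(1-q_v).\]
Under $\PP$, coins that have not been consulted remain independent and fair. Hence $q_v$ is the probability that a free walk from $v$ does not meet $T^v$. Since $K-\xi_v$ is the number of roots in $T^v$,
\begin{equation}\label{dens}
\frac{d\PP_t(\cdot\mid\cG_v)}{d\PP(\cdot\mid\cG_v)}=\frac{s^{\xi_v}}{1-q_v+sq_v}\in[1/2,2]\qquad\text{on }\{v\in T\}.
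\end{equation}

\subsection{A lower bound for the variance}

The quantity
\[\mathcal E=\E_t\Bigl[\sum_{v\in\cN}x_v\Bigr]\]
measures how often $K$ changes when one segment is redrawn. We shall bound it in terms of $V$. To do so, we first show that redrawn lines do not pile up on a few segments.

For $u,v\in\cN$, let $r(u,v)$ be the probability, given $T$, that a free walk from $u$ meets $T^u$ and first does so in $\beta_v$. Then $r(u,u)=0$ and $\sum_vr(u,v)\le1$. Put $R_v=\sum_{u\in\cN}r(u,v)$.

\begin{lem}\label{lem31}
We have $\E_t[\sum_{v\in\cN}R_v^2]\lesssim n$.
\end{lem}

\begin{proof}
For a node $u$, let $u^+$ be its nearest strict ancestor that is a node or a root. Call an ordered pair $(u,u')$ of nodes \emph{close} in either of the following cases:
\begin{itemize}
\item $u=u'$, $u^+=u'$ or $(u')^+=u$;
\item $a=u^+$ and $a'=(u')^+$ have at most three children each, and $a=a'$, $a^+=a'$ or $(a')^+=a$.
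\end{itemize}
The number of nodes $u$ with a given value of $u^+$ is the number of children of that vertex. Hence there are at most $12|\cN|\le24n$ close pairs. Now
\[\sum_vR_v^2=\sum_{u,u'\in\cN}g(u,u'),\qquad g(u,u')=\sum_vr(u,v)r(u',v)\le1,\]
so it remains to treat the pairs that are not close.

For distinct non-roots $u,u'$, let $T^{uu'}$ be the forest traced when lines are stopped at both $u$ and $u'$. Let $\cG_{uu'}$ be generated by the coins consulted. Nodes and plain vertices of $T^{uu'}$ are defined as for $T$. If $u,u'$ are nodes of $T^{uu'}$, let $\rho(u,u')$ be the probability that independent free walks from $u$ and $u'$ first meet $T^{uu'}$ in a common string of consecutive plain vertices. Otherwise put $\rho(u,u')=0$. This variable is $\cG_{uu'}$-measurable.

Suppose that $u,u'\in\cN$ are not close. We claim that
\begin{equation}\label{two}
T^{uu'}=T\setminus(\beta_u\cup\beta_{u'}).
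\end{equation}
The inclusion $\subset$ is clear. If equality fails, let $w$ be the youngest vertex on the right that is not in $T^{uu'}$. Then $w\notin A$, and all its children lie in $S_u\cup S_{u'}$. If it has one child, then $w\in\beta_u\cup\beta_{u'}$. If it has two, then $u^+=(u')^+=w$ and the pair is close. Both are impossible, so \eqref{two} holds.

Since $u^+\ne u'$ and $(u')^+\ne u$, both $u$ and $u'$ keep all their children and are nodes of $T^{uu'}$. For every other node $v$ of $T$, the set $\beta_v$ is a string of plain vertices of $T^{uu'}$. Moreover, $\beta_v\subset T^{uu'}\subset T^u\cap T^{u'}$. It follows that $g(u,u')\le\rho(u,u')$.

Next we use the free walks to generate the actual lines. Given $\cG_{uu'}$, the forest $T$ can be completed under $\PP$ as follows. The line of $u$ follows the first walk until it meets $T^{uu'}$. The line of $u'$ follows the second walk until it meets $T^{uu'}$ or the line just drawn. On the event defining $\rho(u,u')$, there are three possibilities. The two lines join outside $T^{uu'}$, or they attach to the same plain vertex, or they attach to two vertices of one plain string. In each case $(u,u')$ is a close pair of nodes of the completed forest.

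Given $\cG_{uu'}$, the count $K$ varies by at most two, so the conditional density of $\PP_t$ with respect to $\PP$ is at least $e^{-1}$. Therefore
\[\rho(u,u')\le e\,\PP_t\bigl((u,u')\text{ is a close pair of nodes}\mid\cG_{uu'}\bigr).\]
Taking expectations and summing gives $\sum_{u\ne u'}\E_t[\rho(u,u')]\le24en$.
\end{proof}

\begin{lem}\label{lem32}
We have $\mathcal E\lesssim V^{2/3}n^{1/3}$.
\end{lem}

\begin{proof}
Put $Y_v=s^{-\xi_v}(\xi_v-q_v)$ if $v\in\cN$, and $Y_v=0$ otherwise. Let $Y=\sum_vY_v$. By \eqref{dens}, on $\{v\in\cN\}$,
\[\E_t[Y_v\mid\cG_v]=0,\qquad \E_t[\xi_vY_v\mid\cG_v]\asymp x_v,\qquad \E_t[Y_v^2\mid\cG_v]\lesssim x_v .\]
As $K-\xi_v$ is $\cG_v$-measurable,
\begin{equation}\label{CS}
\mathcal E\lesssim{\rm cov}_t(K,Y)\le(V\,\E_t[Y^2])^{1/2}.
\end{equation}

For $v\in\cN$, let $Y^v$ be the statistic $Y$ computed in the forest $T^v$, with the term of $v$ omitted. Explicitly, for a node $u\ne v$ of $T^v$, let $\beta_u^v$ be its string of plain ancestors in $T^v$. Let $\xi_u^v$ indicate that this string contains a root, and let $q_u^v$ be the probability that a free walk from $u$ does not meet $T^v\setminus\beta_u^v$. Then
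\[Y^v=\sum_us^{-\xi_u^v}(\xi_u^v-q_u^v)\]
is $\cG_v$-measurable.

In passing from $T^v$ to $T$, we add $\beta_v$, and at most one vertex $w$ of $T^v$ gains a child. Thus $w$ is the only possible new node, and at most one $u$ has $w\in\beta_u^v$. For all other nodes $u\ne v$ of $T^v$, we have $\beta_u=\beta_u^v$, $\xi_u=\xi_u^v$ and $T^u=(T^v\setminus\beta_u^v)\cup\beta_v$. For these $u$,
\[0\le q_u^v-q_u\le r(u,v).\]
Each of the exceptional terms is bounded, so $|Y-Y^v|\lesssim1+R_v$. The Cauchy--Schwarz inequality and Lemma \ref{lem31} give
\[\E_t[Y^2]=\E_t\Bigl[\sum_{v\in\cN}Y_v(Y-Y^v)\Bigr]\lesssim(\mathcal En)^{1/2}.\]
Substituting in \eqref{CS} yields $\mathcal E\lesssim V^{1/2}(\mathcal En)^{1/4}$, which is the assertion.
\end{proof}

\subsection{Reduction of the sample}

Suppose that some coins have been seen. A non-root is \emph{active} if its coin has not been seen and it is reached from $A$ using only seen coins. Initially the active vertices are the non-roots in $A$. An \emph{exploration} repeatedly looks at the coin of an active vertex and eventually stops. Its decisions depend only on the coins seen so far. Let $\cF$ be the resulting $\sigma$-field, and let $n_\cF$ be the final number of active vertices.

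Delete each vertex whose coin has been seen. Wherever it occurs in the sample or as a candidate parent, replace it by the first undeleted vertex on its line. The result is a binary model of size $n_\cF$ with the same count $K$, which we call the \emph{residual model}. The conditional laws of the unseen coins under $\PP$ and $\PP_t$ are the laws $\PP$ and $\PP_t$ of the residual model. An exploration of the residual model continues the original exploration.

The \emph{cost} $J(\cF)$ is the relative entropy of $\PP_t$ with respect to $\PP$ on $\cF$. By the chain rule for relative entropy, expected costs of successive explorations add.

\begin{lem}\label{lem33}
There is an absolute constant $C_1$ such that, for every $\eta>0$, some exploration satisfies
\[\E_t[n_\cF]\le C_1\eta^{-1}V^{3/5}n^{2/5},\qquad J(\cF)\le C_1\eta V^{3/5}n^{2/5}.\]
\end{lem}

\begin{proof}
For a non-root $v\in T$, let $q_v\pm d_v$ be the two values of the $\PP$-probability of $\{\xi_v=1\}$ given $\cG_v$ and the coin of $v$. We use the convention $0/0=0$.

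Fix a node $u$, condition on $\cG_u$, and look at the coins along $S_u$ in order. On arrival at $v\in S_u$, the available information is $\cG_v$, and $\xi_u=\xi_v$. Under $\PP$, the successive conditional probabilities of $\{\xi_u=1\}$ therefore form a martingale with values $q_v$ and steps $\pm d_v$. We apply Lemma \ref{lemA2} to this martingale and use \eqref{dens}. H\"older's inequality and Lemma \ref{lem32} then give
\begin{equation}\label{seg}
\E_t\Bigl[\sum_{u\in\cN}\Bigl(\max_{v\in S_u}x_v+\sum_{v\in S_u}\frac{d_v^2}{x_v}\Bigr)\Bigr]
\lesssim\E_t\Bigl[\sum_{u\in\cN}x_u^{9/10}\Bigr]\le\mathcal E^{9/10}(2n)^{1/10}\lesssim V^{3/5}n^{2/5}.
\end{equation}

Let $\cF_k$ be the information after $k$ steps of the following exploration. If some active $v$ has $\E_t[x_v\mid\cF_k]\le\eta$, look at the coin of the youngest such $v$. Otherwise stop. Here $x_v$ always refers to the original model.

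If $v$ is active, then all vertices with seen coins and all active vertices lie in $T^v$, because they are reached without the coin of $v$. This has two consequences. First, no active vertex lies in $\beta_v$, so each segment contains at most one active vertex. Second, the current atom of $\cF_k$ belongs to $\cG_v$.

When the exploration stops, each active $v$ has $\E_t[x_v\mid\cF]>\eta$. By the first consequence,
\[\eta\,\E_t[n_\cF]\le\E_t\Bigl[\sum_{v\text{ active}}x_v\Bigr]\le\E_t\Bigl[\sum_{u\in\cN}\max_{v\in S_u}x_v\Bigr],\]
and \eqref{seg} gives the first bound.

Now let $v$ be the vertex chosen after $k$ steps. By \eqref{dens},
\[|2\PP_t(\text{the coin of $v$ shows heads}\mid\cG_v)-1|=\frac{|s-1|\,|d_v|}{1-q_v+sq_v}\le|d_v|.\]
A coin with probability $(1+\delta)/2$ of heads has relative entropy at most $\delta^2$ with respect to a fair coin. By the second consequence, the conditional cost of this step is at most
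\[\E_t[|d_v|\mid\cF_k]^2\le\E_t[x_v\mid\cF_k]\,\E_t[d_v^2/x_v\mid\cF_k]\le\eta\,\E_t[d_v^2/x_v\mid\cF_k].\]
Each non-root of $T$ is chosen at most once. Summing over the steps and using \eqref{seg} gives the second bound.
\end{proof}

Iteration removes the dependence on $n$.

\begin{lem}\label{lem34}
If $V>0$, then for every $b>0$ some exploration satisfies
\[\E_t[n_\cF]\le b,\qquad J(\cF)\lesssim V^{6/5}b^{-1/5}.\]
\end{lem}

\begin{proof}
Choose an integer $m\ge0$ with $2^mb\ge n$, and put $b_j=2^{m-j}b$. We explore in $m$ stages. Let $n_j$ and $V_j$ be the size and the $\PP_t$-variance of the residual model after $j$ stages. Then $\E_t[V_j]\le V$. Suppose that $\E_t[n_j]\le b_j$, which is true for $j=0$. H\"older's inequality gives
\[\E_t[V_j^{3/5}n_j^{2/5}]\le V^{3/5}b_j^{2/5}.\]
Apply Lemma \ref{lem33} to the residual model with $\eta=2C_1(V/b_j)^{3/5}$. Then $\E_t[n_{j+1}]\le b_{j+1}$, and the expected cost of the stage is at most $2C_1^2V^{6/5}b_j^{-1/5}$. These bounds form a geometric series whose sum is $O(V^{6/5}b^{-1/5})$.
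\end{proof}

\section{Proofs of the results in Section \ref{sec2}}\label{sec4}

\subsection{Proof of the result in Subsection \ref{ss21}}

\begin{proof}[Proof of Theorem \ref{thm1}]
Fix $s$ with $\re s>1/2$. Put $Z_0=1$ and
\[Z_v(z_1,\ldots,z_v)=\E\Bigl[\prod_B\Bigl(s+(1-s)\prod_{w\in B}z_w\Bigr)\Bigr],\]
where $B$ runs over the allelic classes of $\{1,\ldots,v\}$. We show by induction that $Z_v\ne0$ when all $|z_w|\le1$. The theorem follows on taking $v=N$, with $z_w=0$ for $w\in A$ and $z_w=1$ otherwise.

For $1\le w<v$, write $Z_{v-1}=a_w+b_wz_w$, where $a_w$ and $b_w$ do not depend on $z_w$. The induction hypothesis gives $|b_w|<|a_w|$. Hence $h_w=a_w/Z_{v-1}$ satisfies $|1-h_w|<|h_w|$, which is equivalent to $\re h_w>1/2$.

Conditioning on $\pi(v)=w$ replaces $z_w$ by $z_wz_v$ in $Z_{v-1}$. This multiplies $Z_{v-1}$ by $h_w+(1-h_w)z_v$. Conditioning on $\pi(v)=0$ multiplies it by the same expression with $h_0=s$. Therefore
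\[Z_v=Z_{v-1}\{h+(1-h)z_v\},\qquad h=\sum_{w=0}^{v-1}p_{vw}h_w.\]
By convexity, $\re h>1/2$. Thus $|1-h|<|h|$, and $Z_v\ne0$.
\end{proof}

\subsection{Proofs of the results in Subsection \ref{ss22}}

For $|z|\le1/2$, we have $\re e^z\ge e^{-1/2}\cos(1/2)>1/2$. By Theorem \ref{thm1},
\[\Lambda(z)=\log\E[e^{z(K-\mu)}]\]
is analytic in a neighborhood of this disc. It is convex and nonnegative on the real axis, and
\begin{equation}\label{ridge}
\Lambda(0)=\Lambda'(0)=0,\qquad\re\Lambda(z)\le\Lambda(\re z).
\end{equation}
Put $W(r)=\Lambda(r)+\Lambda(-r)$ and $\tau=2^{-37}$. The reduction of the sample yields the following doubling inequality.

\begin{lem}\label{lem41}
Every binary model with $\sigma>0$ satisfies $W(2\tau)\lesssim W(\tau)$.
\end{lem}

\begin{proof}
Write $W=W(\tau)>0$. The relative entropy of $\PP_t$ with respect to $\PP$ is
\[D(t)=t\Lambda'(t)-\Lambda(t).\]
Fix $|t|\le4\tau$, and let $V=\Lambda''(t)>0$. Take the exploration of Lemma \ref{lem34} with $b=V^6/W^5$. Its cost $J$ satisfies $J\lesssim W$. Let $\Lambda_\cF$ be the function $\Lambda$ of the residual model, and put
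\[\bar\Lambda(z)=\E_t[\Lambda_\cF(z)]=\sum_{j\ge2}c_jz^j.\]
Theorem \ref{thm1} applies to every residual model. Hence $\bar\Lambda$ has all the properties of $\Lambda$ listed above.

We bound $\bar\Lambda$ at two scales. Given $\cF$, the count $K$ lies in an interval of length $n_\cF$, so $\bar\Lambda(\pm1/2)\le b/2$. Next, every $\cF$-measurable $f$ satisfies the entropy inequality $\E_t[f]\le J+\log\E[e^f]$. Apply it to $f=\log\E[e^{\pm\tau K}\mid\cF]$ and add the two inequalities. The centering terms cancel, and we obtain
\[\bar\Lambda(\tau)+\bar\Lambda(-\tau)\le W+2J\lesssim W.\]
Lemma \ref{lemA1}(i) now gives both $|c_j|\lesssim b\,2^j$ and $|c_j|\lesssim W\tau^{-j}$. Since $\tau^{11/12}2^{-1/12}=8\tau$, a weighted geometric mean of these bounds is
\[|c_j|\lesssim W^{11/12}b^{1/12}(8\tau)^{-j}=\sqrt{WV}\,(8\tau)^{-j}.\]
By the chain rule for relative entropy,
\[D(t)=J+t\bar\Lambda'(t)-\bar\Lambda(t)=J+\sum_{j\ge2}(j-1)c_jt^j.\]
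Consequently, for an absolute constant $C_2$,
\begin{equation}\label{ode}
D(t)\le C_2\bigl(W+\sqrt{W\Lambda''(t)}\bigr)\qquad(|t|\le4\tau).
\end{equation}

Fix a sign, and put $y(r)=D(\pm r)/W$ for $2\tau\le r\le4\tau$. Then $y'(r)=r\Lambda''(\pm r)/W\ge0$. If $y(2\tau)\ge2C_2$, then \eqref{ode} gives $y'\ge\tau y^2/(2C_2^2)$ throughout the interval. Integrating $y'/y^2$ shows that $1/y(2\tau)\ge\tau^2/C_2^2$. In either case, $D(\pm2\tau)\lesssim W$.

Finally, $\Lambda$ lies above its tangent at $\pm2\tau$. Evaluating at $\pm\tau$ gives $\Lambda(\pm2\tau)\le2\Lambda(\pm\tau)+D(\pm2\tau)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
First consider binary models. We claim that
\begin{equation}\label{key}
W(\tau)\lesssim\sigma^2.
\end{equation}
Otherwise there is a sequence of models with $\sigma_k>0$ and $\sigma_k^2/W_k(\tau)\to0$. Put $f_k=\Lambda_k/W_k(\tau)$. By Lemmas \ref{lem41} and \ref{lemA1}(i), the $j$th Taylor coefficient of $f_k$ is at most $C(2\tau)^{-j}$ in modulus. A subsequence therefore converges locally uniformly on $|z|<2\tau$. The limit $f$ is real on the real axis, satisfies \eqref{ridge}, and has $f''(0)=0$. Lemma \ref{lemA1}(ii) gives $f\equiv0$. This contradicts $f(\tau)+f(-\tau)=1$ and proves \eqref{key}.

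By \eqref{key} and Lemma \ref{lemA1}(i), $|\kappa_j|/j!\lesssim\sigma^2\tau^{-j}$. This is \eqref{cum} with some absolute constant $C_3$. Summing the Taylor series gives
\begin{equation}\label{tay}
|\Lambda(z)-\sigma^2z^2/2|\le2C_3\sigma^2|z|^3\le\sigma^2|z|^2/4\qquad(|z|\le1/(8C_3)).
\end{equation}
Hence, for $|y|\le\sigma/(8C_3)$,
\[\bigl|\E[e^{iy(K-\mu)/\sigma}]-e^{-y^2/2}\bigr|\le2C_3\sigma^{-1}|y|^3e^{-y^2/4}.\]
Lemma \ref{lemB1} yields the upper bound in \eqref{BE}.

Now let $K$ be a weak limit of counts $K_k$ from binary models. The bound just proved gives $\max_j\PP(K_k=j)\lesssim1/\sigma_k$, so tightness forces $\sigma_k$ to be bounded. Tightness and Chebyshev's inequality then bound $\mu_k$, and \eqref{cum} bounds every moment. Thus all moments converge. Both \eqref{cum} and the upper bound in \eqref{BE} pass to the limit.

For the lower bound, let $p=\max_j\PP(K=j)$, and let $U$ be uniform on $(0,1)$ and independent of $K$. The density of $K+U$ is at most $p$. Among such densities, the uniform one has the least variance, so $\sigma^2+1/12\ge1/(12p^2)$. Since $F$ has a jump of size $p$ and $\Phi$ is continuous, $\|F-\Phi\|_\infty\ge p/2$.
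\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
The bound \eqref{cum} implies \eqref{tay}, so $\Lambda(\pm t)\le\sigma^2t^2$ for $0\le t\le1/(8C_3)$. Markov's inequality with $t=\min\{r/(2\sigma^2),1/(8C_3)\}$ proves the first assertion. The second is Lemma \ref{lemB2} for $\pm(K-\mu)/\sigma$, with $\Delta=\sigma/C_3$.
\end{proof}

\subsection{Proof of the result in Subsection \ref{ss23}}

\begin{proof}[Proof of Corollary \ref{cor2}]
In this proof, constants may depend on $d$. Put $h=1/\alpha$. Ignoring mutations, let $m(t)$ be the expected number of ancestors of the cube at time $t$. Let $p_t$ be the density of the coalescing walks started from all of $\mathbb Z^d$. Bramson and Griffeath (1980) proved that $p_t$ is asymptotic to a positive constant times $t^{-1/2}$, $t^{-1}\log t$ and $t^{-1}$ for $d=1$, $d=2$ and $d\ge3$, respectively. By Theorem \ref{thm2}, it suffices to show that
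\begin{equation}\label{varvoter}
\sigma^2\asymp L^d\alpha\int_0^hp_t\,dt.
\end{equation}

The count $K$ is at most the number of mutations before time $h$ plus the number of ancestors at time $h$. Remark \ref{rembern}, which passes to the limit, gives
\begin{equation}\label{up}
\sigma^2\le3\mu\le3\alpha\int_0^hm(t)\,dt+3m(h).
\end{equation}

For a lower bound, order the sampled sites and condition on the genealogy. Follow the line of each site until it joins the line of an earlier site, and keep this path if the junction occurs by time $h$. The kept paths do not overlap. Their total length $\ell$ has mean $\int_0^h\{m(t)-m(h)\}\,dt$.

Adding a mutation never decreases $K$. Adding one on a kept path increases $K$ if the two lines that join carry no mutation before their junction, and this has probability at least $e^{-2}$. Let $M$ be the number of mutations on kept paths. Its conditional variance is $\alpha\ell$. By the Mecke formula for Poisson processes, its conditional covariance with $K$ is at least $e^{-2}\alpha\ell$. The Cauchy--Schwarz inequality gives
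\begin{equation}\label{low}
\sigma^2\ge e^{-4}\alpha\int_0^h\{m(t)-m(h)\}\,dt.
\end{equation}

If $d=1$, then $m(t)=1+(L-1)p_t$. As $L\ge\sqrt h$, \eqref{up} and \eqref{low} give \eqref{varvoter}.

Let $d\ge2$. Write $B_x$ for the set of sites of $\mathbb Z^d$ that have coalesced with $x$ by time $t$. Translation invariance gives $p_t=\E[1/|B_x|]$, and hence $m(t)\ge L^dp_t$. Put $h_1=h/\log h$. For $t\le h_1$, the exponential Markov inequality with parameter $(\log h)/\sqrt h$ shows that a walk is displaced by more than $2\sqrt h$ in some coordinate with probability at most $2d/h$. Thus
\[m(t)\le(L+4\sqrt h)^dp_t+2dL^d/h\lesssim L^dp_t\qquad(t\le h_1).\]
Since $m$ is nonincreasing and $p_{h_1}\asymp\alpha\int_0^hp_t\,dt$, \eqref{up} gives the upper bound in \eqref{varvoter}. For the lower bound, restrict the integral in \eqref{low} to $t\le\sqrt h$. We have $m(h)\lesssim L^dp_{h_1}$, $\sqrt h\,p_{h_1}\to0$, and $\int_0^{\sqrt h}p_t\,dt\asymp\int_0^hp_t\,dt$. This proves \eqref{varvoter} for large $h$.
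\end{proof}

\section{Concluding remarks}

When parents are chosen independently, the variance alone determines the order of the error in the normal approximation to the number of alleles. Some assumption of this kind is needed for random partitions: the length of a Ewens--Pitman partition with fixed parameters and positive discount has diverging variance and a non-normal limit.

Our constant $C$ is not explicit, because \eqref{key} is proved by compactness. We have also not obtained a local limit theorem or a lattice Edgeworth expansion. In view of \eqref{cum}, both would follow from the bound $|\E[e^{iyK}]|\le e^{-c\sigma^2y^2}$ on all of $[-\pi,\pi]$. We have proved this bound only in a fixed neighborhood of the origin.

\appendix
\section{Some evaluations}

Part (i) of the first lemma is Carath\'eodory's inequality. Part (ii) is a local form of the argument behind the theorem of Marcinkiewicz (1939). The same positivity is central in Michelen and Sahasrabudhe (2019).

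\begin{lem}\label{lemA1}
Let $f(z)=\sum_{j\ge2}f_jz^j$ have real coefficients and be analytic in a neighborhood of the disc $|z|\le r$. Suppose that $\re f(z)\le f(\re z)$ on this disc.

(i) If $f$ is convex on $[-r,r]$, then $|f_j|\le2\{f(r)+f(-r)\}r^{-j}$.

(ii) If $f_2=0$, then $f\equiv0$.
\end{lem}

\begin{proof}
(i) Put $M=f(r)+f(-r)$. By convexity, $0\le f\le M$ on $[-r,r]$. Hence $M-\re f(re^{i\varphi})$ is nonnegative and has mean $M$. Its $j$th Fourier coefficient is $-f_jr^j/2$, which is therefore at most $M$ in modulus.

(ii) Suppose that $f_m$ is the first nonzero coefficient, where $m\ge3$. Letting $z\to0$ along a ray gives $f_m\cos m\varphi\le f_m\cos^m\varphi$ for all $\varphi$. This fails at $\varphi=2\pi/m$ if $f_m>0$, and at $\varphi=\pi/m$ if $f_m<0$.
\end{proof}

\begin{lem}\label{lemA2}
Let $(q_k)$ be a martingale in $[0,1]$ with finitely many steps and nonrandom $q_0$. Suppose that, given the past, $q_{k+1}=q_k\pm d_k$ with equal probabilities. Put $x_k=q_k(1-q_k)$. Then
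\[\E\Bigl[\max_kx_k+\sum_k\frac{d_k^2}{x_k}\Bigr]\lesssim x_0^{9/10}.\]
\end{lem}

\begin{proof}
We may assume that $x_0>0$. Since $(x_k)$ is a nonnegative supermartingale bounded by one,
\[\E[\max_kx_k]\le\int_0^1\min(1,x_0/\lambda)\,d\lambda=x_0\{1+\log(1/x_0)\}.\]
Let $H(q)=-q\log q-(1-q)\log(1-q)$. The inequality $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$ gives
\[H(q)-\frac{H(q+d)+H(q-d)}2\ge\frac{d^2}{2q(1-q)}.\]
Telescoping yields $\E[\sum_kd_k^2/x_k]\le2H(q_0)$. Both bounds are $O(x_0^{9/10})$.
\end{proof}

\section{Error bounds for normal approximations}

We use two known results. In both, $X$ has mean zero, variance one and distribution function $F_X$.

\begin{lem}[Esseen's inequality; Feller, 1971, Section XVI.3]\label{lemB1}
For every $a>0$,
\[\|F_X-\Phi\|_\infty\le\frac1\pi\int_{-a}^a\frac{|\E[e^{iyX}]-e^{-y^2/2}|}{|y|}\,dy+\frac{24}{\pi\sqrt{2\pi}\,a}.\]
\end{lem}

\begin{lem}[Saulis and Statulevi\v cius, 1991, Lemma 2.3 with $\gamma=0$]\label{lemB2}
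There are absolute constants $c,C>0$ with the following property. If $\Delta\ge C$ and the $j$th cumulant of $X$ is at most $j!\,\Delta^{2-j}$ in modulus for all $j\ge3$, then
\[\left|\log\frac{\PP(X\ge x)}{1-\Phi(x)}\right|\le C\,\frac{1+x^3}\Delta\qquad(0\le x\le c\Delta).\]
\end{lem}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Arratia, R. (1981). Limiting point processes for rescalings of coalescing and annihilating random walks on $\mathbb Z^d$. \emph{Ann. Probab.} 9, 909--936.
\item Bramson, M., Cox, J. T. and Durrett, R. (1996). Spatial models for species area curves. \emph{Ann. Probab.} 24, 1727--1751.
\item Bramson, M. and Griffeath, D. (1980). Asymptotics for interacting particle systems on $\mathbb Z^d$. \emph{Z. Wahrsch. Verw. Gebiete} 53, 183--196.
\item Choe, Y.-B., Oxley, J. G., Sokal, A. D. and Wagner, D. G. (2004). Homogeneous multivariate polynomials with the half-plane property. \emph{Adv. Appl. Math.} 32, 88--187.
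\item Englund, G. (1981). A remainder term estimate for the normal approximation in classical occupancy. \emph{Ann. Probab.} 9, 684--692.
\item Ewens, W. J. (1972). The sampling theory of selectively neutral alleles. \emph{Theoret. Population Biol.} 3, 87--112.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\item Glinyanaya, E. V. and Fomichov, V. V. (2017). The central limit theorem for the number of clusters of the Arratia flow. arXiv:1712.05098.
\item Hoppe, F. M. (1984). P\'olya-like urns and the Ewens' sampling formula. \emph{J. Math. Biol.} 20, 91--94.
\item Hwang, H.-K. and Janson, S. (2008). Local limit theorems for finite and infinite urn models. \emph{Ann. Probab.} 36, 992--1022.
\item Lee, T. D. and Yang, C. N. (1952). Statistical theory of equations of state and phase transitions. II. \emph{Phys. Rev.} 87, 410--419.
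\item Liggett, T. M. and Vandenberg-Rodes, A. (2010). Stability on $\{0,1,2,\ldots\}^S$: birth-death chains and particle systems. arXiv:1009.4899.
\item Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.} 44, 612--618.
\item Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.
\item Saulis, L. and Statulevi\v cius, V. A. (1991). \emph{Limit Theorems for Large Deviations}. Kluwer.
\item Tsukuda, K. (2019). Error bounds for the normal approximation to the length of a Ewens partition. arXiv:1904.01729.
\item Watterson, G. A. (1974). The sampling theory of selectively neutral alleles. \emph{Adv. Appl. Probab.} 6, 463--488.
\end{list}

\end{document}
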